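\documentclass[pra,notitlepage,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\w}{\hat{\omega}}
\newcommand{\CM}{\mathbf{C}_{\rm MIO}}
\newcommand{\Sm}{\mathbf{S}_{\min}}
\newcommand{\Ps}{P_{\rm suc}}
\newcommand{\de}{d_{\rm eff}}
\newcommand{\Rcl}{R_{\rm cl}}
\newcommand{\Rco}{R_{\rm co}}

\begin{document}
\title{Quantum Coherence and Distinguishability beyond Orthogonal Ensembles:\\
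Asymptotically Exact Duality Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identifying a quantum state consumes coherence. For equiprobable orthogonal pure states in dimension $d$, Liu, Zhu, Yin and Wang showed that the co-bits surviving discrimination by a maximally incoherent operation, plus the classical bits extracted, total at most $\log_2 d$. In this paper, we replace $d$ by an effective dimension, which is given by a semidefinite program, never exceeds $d$, and can be far smaller. With distinguishability measured by the min-entropy, the stronger relation holds for every pure-state ensemble. For linearly independent pure states it is an equality on $n$ copies, up to a constant independent of $n$, apart from an explicit class of ensembles in which no coherence survives. For arbitrary mixed states we prove a one-shot relation that becomes tight as the dimension grows. If discrimination need only be asymptotically optimal and coherence is measured by relative entropy, the duality becomes an identity for all pure-state ensembles. With block coding and the same measure, we determine the full region of classical and coherence rates for every ensemble.
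\end{abstract}
\maketitle

\section{Introduction}

Complementarity limits how much of two opposed quantum properties a single experiment can display~\cite{Bohr}. Its best-known quantitative form is the relation $D^2+V^2\le1$ between path information and fringe visibility~\cite{Englert}. For interferometers with many paths, a measure of coherence~\cite{BCP} can take the place of the visibility~\cite{Bera,Bagan}, and such relations continue to be refined~\cite{Melo}.

Liu, Zhu, Yin and Wang~\cite{LZYW} took this trade-off out of the interferometer. They defined the coherence $\CM(\Omega)$ that can survive when an ensemble $\Omega$ is optimally discriminated by a maximally incoherent operation. For equiprobable, mutually orthogonal pure states in dimension $d$, their main theorem reads
\begin{equation}\label{eq:old}
\CM(\Omega)+\mathbf S(\Omega)\le\log_2 d,
\end{equation}
where $\mathbf S(\Omega)$ is the entropy of the average state $\w$. They extended it to unequal priors by using the min-entropy, and showed that Fourier states attain it. For orthogonal ensembles they also bounded $\CM(\Omega)$ by the max-relative entropy of coherence of $\w$, which gives a necessary condition for equality. They asked which other ensembles attain equality, and whether the duality extends to arbitrary ensembles. We know of no later improvement of these results.

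The right-hand side of Eq.~\eqref{eq:old} sees only the dimension. This leaves a basic question: how much coherence actually survives for a given ensemble, orthogonal or not?

In this work, we introduce an effective dimension $\de(\Omega)\le d$ and prove the min-entropy form of the duality with $\de$ in place of $d$, for all pure-state ensembles (Theorem~\ref{thm:main}). For linearly independent states we prove a matching lower bound, outside an explicit class where the answer is zero. This determines $\CM(\Omega^{\ox n})$ up to a bounded term, in particular for every ensemble covered by Eq.~\eqref{eq:old}. Mixed states need a different measure of distinguishability, and we give one in Theorem~\ref{thm:mixed}.

We then allow a vanishing error and measure coherence by relative entropy. The duality becomes an identity for every pure-state ensemble (Theorem~\ref{thm:identity}), and block coding gives an exact rate region for every ensemble (Theorem~\ref{thm:region}). Finally, we characterize equality in Eq.~\eqref{eq:old} and show that the necessary condition of Ref.~\cite{LZYW} is not sufficient.

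\section{State discrimination via maximally incoherent operations}

We use the framework of Ref.~\cite{LZYW}. Logarithms are binary, and the system $A$ has dimension $d\ge2$. Incoherent states are diagonal in a fixed basis $\{\ket x\}$, and $\Delta$ deletes all off-diagonal entries. A channel is a maximally incoherent operation (MIO) if it maps incoherent states to incoherent states. We write $\psi=\proj\psi$ and $\ket{\Psi_M}=M^{-1/2}\sum_{x=0}^{M-1}\ket x$.

For $X\ge0$, let
\begin{equation}\label{eq:R}
\cR(X)=\min\{\tr D: D\text{ diagonal},\ D\ge X\}=\max\{\tr WX: W\ge0,\ \Delta(W)=I\}.
\end{equation}
On states, $\cR-1$ is the robustness of coherence~\cite{Piani} and $C_{\max}=\log\cR$~\cite{Bu}. The function $\cR$ is homogeneous and subadditive. Every feasible $W$ obeys $W\le dI$, so $\tr X\le\cR(X)\le d\tr X$. We also use the relative entropy of coherence $C_r(\rho)=S(\Delta(\rho))-S(\rho)=\min_\delta S(\rho\|\delta)$, where $\delta$ runs over incoherent states. It is convex, additive and monotone under MIO~\cite{BCP,WY}.

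Let $\Omega=\{(p_j,\rho_j)\}_{j=0}^{k-1}$ be an ensemble with all $p_j>0$ and average state $\w$. Let $P$ project onto the support of $\w$, and put $Q=I-P$. Define $\mathbf S(\Omega)=S(\w)$ and $\Sm(\Omega)=-\log\|\w\|_\infty$. Both equal $\log k$ for equiprobable orthogonal pure states. The optimal success probability is~\cite{YKL,EMV}
\begin{equation}\label{eq:Y}
\Ps(\Omega)=\max_{\text{POVM }\{E_j\}}\sum_jp_j\tr E_j\rho_j=\min\{\tr Y: Y\ge p_j\rho_j\ \forall j\}.
\end{equation}

A discrimination channel $\cN_{A\to BA'}$, with $A'\cong A$, writes a guess in $B$. Put $\cN_i(\rho)=\bra i_B\cN(\rho)\ket i_B$. The channel implements the POVM $E_i=\cN_i^\dagger(I)$ and leaves the state $\sigma_j=\sum_i\cN_i(\rho_j)$. If $\cN$ is an MIO, each $\cN_i$ maps diagonal operators to diagonal operators. Conversely, every instrument with this property defines an MIO $\sum_i\proj i\ox\cN_i$. The post-discrimination coherence of Ref.~\cite{LZYW} is
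\begin{equation}
\CM(\Omega)=\log\max\Big\{\sum_jp_j\cR(\sigma_j):\ \cN\in{\rm MIO},\ \sum_jp_j\tr E_j\rho_j=\Ps(\Omega)\Big\}.
\end{equation}

\section{Coherence manipulation in optimal discrimination}

The definition of $\CM$ maximizes a convex function over channels. Our first result turns it, for pure states, into a semidefinite program on the input space.

\begin{proposition}\label{prop:sdp}
For every ensemble,
\begin{equation}\label{eq:sdp}
2^{\CM(\Omega)}\ge\max\Big\{\sum_i\tr Z_i\w:\ \{E_i\}\text{ an optimal POVM},\ 0\le Z_i\le dE_i,\ \Delta(Z_i)=\Delta(E_i)\Big\}.
\end{equation}
Equality holds if all the states are pure.
\end{proposition}

The proof is in Appendix~\ref{app:sdp}. It relies on the known structure of optimal measurements for pure states~\cite{Kennedy,EMV}, which we recall in Lemma~\ref{lem:rank}. The minimizer $Y$ in Eq.~\eqref{eq:Y} is unique, and the projector onto $\ker(Y-p_i\psi_i)$ has the form
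\begin{equation}\label{eq:Pi}
\Pi_i=v_i+Q,
\end{equation}
where $v_i\le P$ is a projector of rank at most one. Every optimal $E_i$ is supported on $\Pi_i$. We put $q_i=\tr v_i\w$. For linearly independent states, the vectors $\ket{v_i}$ form the orthonormal basis of the span in which one has to measure, and the $q_i$ are the outcome probabilities. For orthogonal states, $v_i=\psi_i$ and $q_i=p_i$.

\section{Coherence-distinguishability duality with an effective dimension}

Outcome $i$ has access only to the subspace $\Pi_i$. This suggests testing the robustness of $\w$ on each of these subspaces separately.

\begin{definition}[Effective dimension]
For a pure-state ensemble, $\de(\Omega):=\Gamma(\Omega)/\|\w\|_\infty$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\Omega):=\min\{\tr D:\ D\ge0\text{ diagonal},\ \Pi_i(D-\w)\Pi_i\ge0\ \forall i\}.
\end{equation}
\end{definition}

We call a linearly independent pure-state ensemble \emph{frozen} if every $\ket{v_i}$ has nonzero overlap with some basis vector $\ket x$ that lies in the span of the states. This always happens when $k=d$. It never happens when the span contains no basis vector, which is the generic situation for $k<d$. We now state the main result.

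\begin{theorem}[Duality relation for pure-state ensembles]\label{thm:main}
Let $\Omega$ be a pure-state ensemble with arbitrary priors.

(i) Without further assumptions,
\begin{equation}\label{eq:main}
\CM(\Omega)+\Sm(\Omega)\le\log\de(\Omega)\le C_{\max}(\w)+\Sm(\Omega)\le\log d.
\end{equation}

(ii) If the states are linearly independent and $\mu:=\max_x\bra xP\ket x<1/2$, then
\begin{equation}
\CM(\Omega)+\Sm(\Omega)\ge\log\de(\Omega)-\log\frac{2}{(1-\mu)(1-2\mu)}.
\end{equation}

(iii) Let the states be linearly independent. If $\Omega$ is frozen, then $\CM(\Omega^{\ox n})=0$ for all $n$. Otherwise there is a constant $\kappa$, depending only on $\Omega$, such that for all $n$,
\begin{equation}
n\log\de(\Omega)-\kappa\le\CM(\Omega^{\ox n})+\Sm(\Omega^{\ox n})\le n\log\de(\Omega).
\end{equation}
\end{theorem}

Part (i) contains Eq.~\eqref{eq:old} and its extension to unequal priors. Part (ii) fixes the one-shot value to within $1+O(\mu)$ bits when $\mu$ is small. Part (iii) gives the exact rate with exactly optimal discrimination. For linearly independent ensembles that are not frozen, no upper bound that is additive on tensor powers can therefore improve on $\log\de$. The proof is in Appendix~\ref{app:main}.

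For linearly independent states, we also obtain the formula
\begin{equation}\label{eq:closed}
\Gamma(\Omega)=\inf_\delta\max_i\frac{q_i}{(G_\delta^{-1})_{ii}},\qquad (G_\delta)_{ij}=\bra{v_i}\delta^{-1}\ket{v_j},
\end{equation}
where $\delta$ runs over incoherent states of full rank. Equation~\eqref{eq:old} corresponds to the single choice $\delta=I/d$.

For mixed states, the bound $\CM+\Sm\le\log d$ is false (see Sec.~\ref{sec:boundary}). A duality still holds with
\begin{equation}
\mathbf D(\Omega):=-\log\big(p_{\max}+1-\Ps(\Omega)\big),\qquad p_{\max}=\max_jp_j.
\end{equation}
This quantity equals $\Sm(\Omega)$ for orthogonal pure states. It vanishes when no measurement beats a blind guess.

\begin{theorem}[Duality relation for arbitrary ensembles]\label{thm:mixed}
Every ensemble satisfies
\begin{equation}
\CM(\Omega)+\mathbf D(\Omega)\le\log d.
\end{equation}
For every prior on $k\le d$ labels and every value of $\Ps$ in $[p_{\max},1]$, some ensemble has $\CM(\Omega)+\mathbf D(\Omega)\ge\log(d-k+1)$.
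\end{theorem}

For $\Ps=1$, the ensembles in the second statement consist of orthogonal pure states and have $2^{\CM}\ge1+(d-k)p_{\max}$. With any nonuniform prior they violate Eq.~\eqref{eq:old} once $d$ is large. So $\Sm$ cannot be replaced by $\mathbf S$ in the one-shot duality.

\section{Duality with vanishing error}

The von Neumann entropy returns when coherence is counted by $C_r$, the asymptotic distillation rate~\cite{WY}.

\begin{definition}[Asymptotic post-discrimination coherence]
Consider sequences of MIO discrimination channels for $\Omega^{\ox n}$ in which the expected fraction of correctly guessed labels tends to $\Ps(\Omega)$. Then $\CM^\infty(\Omega)$ is the supremum, over such sequences, of $\limsup_n\frac1n\sum_{\mathbf j}p_{\mathbf j}C_r(\sigma_{\mathbf j})$, where $\mathbf j$ runs over words of $n$ labels.
\end{definition}

\begin{theorem}[Duality identity]\label{thm:identity}
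For every pure-state ensemble,
\begin{equation}
\CM^\infty(\Omega)+\mathbf S(\Omega)=S(\Delta(\w)).
\end{equation}
\end{theorem}

The states need not be orthogonal, linearly independent or equiprobable. The sum is at most $\log d$, with equality exactly when $\Delta(\w)=I/d$.

To obtain reliable classical bits from nonorthogonal states, one uses a code. A code of length $n$ is a list of $N_n$ equiprobable words $\mathbf j$, each encoded as $\rho_{j_1}\ox\cdots\ox\rho_{j_n}$. We consider sequences of codes whose overall letter frequencies tend to $p$, together with MIO discrimination channels whose error probability tends to zero. A pair of nonnegative rates $(\Rcl,\Rco)$ is \emph{achievable} if some such sequence has
\begin{equation}
\liminf_n\frac{\log N_n}{n}\ge\Rcl,\qquad\liminf_n\frac1{nN_n}\sum_{m=1}^{N_n}C_r(\sigma_m)\ge\Rco.
\end{equation}

\begin{theorem}[Rate region]\label{thm:region}
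Let $\Omega$ be any ensemble and $\bar S=\sum_jp_jS(\rho_j)$. A pair of nonnegative rates is achievable if and only if
\begin{equation}
\Rcl\le S(\w)-\bar S,\qquad\Rco\le\sum_jp_jC_r(\rho_j),\qquad\Rcl+\Rco\le S(\Delta(\w))-\bar S.
\end{equation}
\end{theorem}

On the face given by the last inequality, each extra classical bit costs exactly one co-bit. Both theorems are proved in Appendix~\ref{app:asym}. The channels constructed there output a fixed maximally coherent state with average fidelity tending to one.

\section{Boundary cases of the duality relations}\label{sec:boundary}

We first return to the question of which ensembles attain Eq.~\eqref{eq:old}.

\begin{proposition}\label{prop:sat}
Let $\Omega$ consist of $k$ equiprobable orthogonal pure states.

(a) Equality holds in Eq.~\eqref{eq:old} if and only if some POVM that discriminates $\Omega$ perfectly satisfies $\Delta(E_j)=(\tr E_j)\Delta(\psi_j)$ for all $j$.

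(b) If $\Omega$ is not frozen, then $\lim_n\frac1n\CM(\Omega^{\ox n})+\mathbf S(\Omega)=\log d$ if and only if $I/d$ is a convex combination of the states $\Delta(\psi_j)$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. At the other extreme, let $d\ge3$ and take the two equiprobable states
\begin{equation}
\ket{\psi_\pm}=\frac1{\sqrt2}\Big(\ket0\pm\frac1{\sqrt{d-1}}\sum_{x=1}^{d-1}\ket x\Big).
\end{equation}
Their span contains $\ket{\Psi_d}$, so $W=d\Psi_d$ and $D=I/2$ in Eq.~\eqref{eq:R} give $C_{\max}(\w)=\log(d/2)$. Hence $C_{\max}(\w)+S(\w)=\log d$, which is the necessary condition for equality in Ref.~\cite{LZYW}. The bounds of that work allow $\log d-1$ co-bits. However, $\Pi_\pm\proj0\Pi_\pm=\psi_\pm/2=\Pi_\pm\w\Pi_\pm$, so $D=\proj0$ is feasible in Eq.~\eqref{eq:Gamma}. Thus $\de=2$ and $\CM(\Omega)=0$. The ensemble is frozen, so more copies do not help. Yet Theorem~\ref{thm:identity} gives $\CM^\infty(\Omega)=\frac12\log(d-1)$. Allowing a vanishing error can therefore raise the rate from zero to an arbitrarily large value.

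Finally, purity cannot be dropped from Theorems~\ref{thm:main} and~\ref{thm:identity}. Take $I/d$ with prior $1/2$, and the $d$ Fourier basis states with prior $1/(2d)$ each. The choice $Y=I/(2d)$ shows that always guessing $I/d$ is optimal, and this leaves the input intact. So $\CM\ge\log\frac{d+1}2$ and $\CM^\infty\ge\frac12\log d$, although $\w=I/d$.

\section{Conclusion}

We have sharpened the duality of Ref.~\cite{LZYW} and extended it beyond orthogonal states. For linearly independent pure states, the rate of coherence that survives exactly optimal discrimination is zero for frozen ensembles and $\log\Gamma(\Omega)$ for all others. With vanishing error and relative entropy as the measure, the rate is $C_r(\w)$ for every pure-state ensemble. Arbitrary ensembles obey a one-shot relation and have an exact rate region under coding.

Some questions remain. We have not determined the rate of $\CM(\Omega^{\ox n})$ for linearly dependent or mixed states, nor $\CM^\infty$ for mixed states. Our upper bounds hold for every subclass of MIO, but we have shown achievability only for MIO itself.

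\appendix

\section{Coherence manipulation within optimal discrimination}\label{app:sdp}

The first lemma is known~\cite{Kennedy,EMV}. We include the proof because we need it for states that do not span the whole space.

\begin{lemma}\label{lem:rank}
For a pure-state ensemble, the minimizer $Y$ in Eq.~\eqref{eq:Y} is unique, Eq.~\eqref{eq:Pi} holds, and every optimal POVM has $E_i=\Pi_iE_i\Pi_i$. If the states are linearly independent, the $\ket{v_i}$ form an orthonormal basis of $\ran P$, and a POVM is optimal if and only if $PE_iP=v_i$ for all $i$. The corresponding basis for $\Omega^{\ox n}$ is then $\{\ket{v_{i_1}}\ox\cdots\ox\ket{v_{i_n}}\}$.
\end{lemma}

\begin{proof}
For optimal $Y$ and $\{E_i\}$ we have $\sum_i\tr E_i(Y-p_i\psi_i)=0$. Each term is nonnegative, so $(Y-p_i\psi_i)E_i=0$. This gives the support of $E_i$. Summing over $i$ gives $Y=\sum_ip_i\psi_iE_i$, so $Y$ is unique and $Y=PYP$. Since $Y\ge\w/k$, it is invertible on $\ran P$. Any vector of $\ran P$ in $\ker(Y-p_i\psi_i)$ is then a multiple of $Y^{-1}\ket{\psi_i}$, which proves Eq.~\eqref{eq:Pi}.

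It follows that $PE_iP=\alpha_iv_i$ with $\sum_i\alpha_iv_i=P$. If $P$ has rank $k$, the $k\times k$ matrix $U$ with columns $\sqrt{\alpha_i}\ket{v_i}\in\ran P$ obeys $UU^\dagger=I$. Hence it is unitary, $\alpha_i=1$, and the $\ket{v_i}$ are orthonormal. Conversely, the success probability depends only on the operators $PE_iP$.

Finally, $Y^{\ox n}$ is feasible for $\Omega^{\ox n}$, and its trace is the success probability of the product measurement. That measurement is therefore optimal. The states of $\Omega^{\ox n}$ are linearly independent, so the last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
For the lower bound we use a measure-and-prepare map of a form familiar from one-shot distillation~\cite{RFWA} and also used in Ref.~\cite{LZYW}. Given feasible $E_i$ and $Z_i$, define
\begin{equation}
\cN_i(\rho)=\frac{\tr Z_i\rho}{d}\,\Psi_d+\tr\Big[\Big(E_i-\frac{Z_i}d\Big)\rho\Big]\frac{I-\Psi_d}{d-1}.
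\end{equation}
This is an instrument with POVM $\{E_i\}$. It defines an MIO because $\cN_i(\proj x)=\bra xE_i\ket x\,I/d$. Taking $W=d\Psi_d$ in Eq.~\eqref{eq:R} gives $\cR(\sigma_j)\ge\sum_i\tr Z_i\rho_j$. Averaging over $j$ proves Eq.~\eqref{eq:sdp}.

Now let the states be pure, and let $\cN$ be an MIO that discriminates them optimally. Each Kraus operator $K$ of $\cN_i$ satisfies $PK^\dagger KP\le PE_iP=\alpha_iv_i$, so $KP=Kv_i$. Therefore $\cN_i(\psi_j)=\tr(v_i\psi_j)\,\cN_i(v_i)$. Subadditivity and homogeneity of $\cR$ give
\begin{equation}
\sum_jp_j\cR(\sigma_j)\le\sum_{i,j}p_j\tr(v_i\psi_j)\,\cR(\cN_i(v_i))=\sum_i\cR(\cN_i(\w)).
\end{equation}
Let $W_i$ attain $\cR(\cN_i(\w))$ in Eq.~\eqref{eq:R}, and put $Z_i=\cN_i^\dagger(W_i)$. The right-hand side is then $\sum_i\tr Z_i\w$. From $0\le W_i\le dI$ we get $0\le Z_i\le dE_i$. Since $\cN_i(\proj x)$ is diagonal and $\Delta(W_i)=I$, we get $\bra xZ_i\ket x=\tr\cN_i(\proj x)=\bra xE_i\ket x$. So these operators are feasible in Eq.~\eqref{eq:sdp}.
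\end{proof}

\section{Duality relations for exactly optimal discrimination}\label{app:main}

The point $D=2I$ is strictly feasible in Eq.~\eqref{eq:Gamma}, when constraint $i$ is read on $\ran\Pi_i$. Semidefinite programming duality therefore gives
\begin{equation}\label{eq:dual}
\Gamma(\Omega)=\max\Big\{\sum_i\tr T_i\w:\ T_i=\Pi_iT_i\Pi_i\ge0,\ \sum_i\Delta(T_i)\le I\Big\}.
\end{equation}
This program, unlike Eq.~\eqref{eq:sdp}, contains no POVM. The main step is to build one from the $T_i$, using the unoccupied subspace $\ran Q$ to cancel their diagonals. The device of prescribing the diagonal of $Q\diag(u)Q$, and the threshold $1/2$, come from the work of Saunderson, Chandrasekaran, Parrilo and Willsky on correlation matrices~\cite[Theorem 4.2]{SCPW}.

\begin{lemma}\label{lem:complete}
Let $\Omega$ consist of linearly independent pure states. Let $\cX$ be a set of basis indices whose projector $I_\cX$ commutes with $P$. Suppose that $P_{xx}\le\mu$ for all $x\in\cX$, where $1/d\le\mu<1/2$. If $\{T_i\}$ is feasible in Eq.~\eqref{eq:dual} and $T_i=I_\cX T_iI_\cX$ for all $i$, then
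\begin{equation}
2^{\CM(\Omega)}\ge1+c\sum_i\tr T_i\w,\qquad c=\tfrac12(1-\mu)(1-2\mu).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\mathbb R^{\cX}$, extended by zero, write $[u]=Q\diag(u)Q$. Since $Q$ commutes with $I_\cX$, the operator $[u]$ is supported on $\cX$. Its diagonal is $Lu$, where $L_{xy}=|Q_{xy}|^2$ for $x,y\in\cX$.

Write $L=L_0(I+K)$ with $L_0=\diag(Q_{xx}^2)$. The matrix $K$ has nonnegative entries. Because $\sum_y|Q_{xy}|^2=Q_{xx}$, its row sums are $P_{xx}/Q_{xx}\le\mu/(1-\mu)<1$. Let $t_i$ be the diagonal of $T_i$, and put
\begin{equation}
u_i=cL^{-1}t_i=c\sum_{l\ge0}(-K)^lL_0^{-1}t_i.
\end{equation}
Then $\Delta([u_i])=c\Delta(T_i)$. Since $t_i\ge0$ and $\sum_it_i\le\mathbf1$, we have, entry by entry,
\begin{equation}
\sum_i|u_i|\le c\sum_{l\ge0}K^lL_0^{-1}\mathbf1\le c\,\frac{1-\mu}{1-2\mu}\,\frac1{(1-\mu)^2}\,\mathbf1=\frac12\mathbf1.
\end{equation}
Let $\beta_i=\tr T_i/d$, so that $\sum_i\beta_i\le1$. The operators $[\,|u_i|\,]+\frac12\beta_iQ$ sum to at most $Q$. Adding the remainder to one of them gives operators
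\begin{equation}
F_i\ge[\,|u_i|\,]+\tfrac12\beta_iQ,\qquad\sum_iF_i=Q.
\end{equation}
Define
\begin{equation}
E_i=v_i+F_i,\qquad Z_i=E_i+cT_i-[u_i].
\end{equation}
By Lemma~\ref{lem:rank}, $\{E_i\}$ is an optimal POVM. By construction $\Delta(Z_i)=\Delta(E_i)$, and $Z_i\ge0$ because $[u_i]\le[\,|u_i|\,]\le F_i$.

It remains to check $Z_i\le dE_i$. We have $T_i\le(\tr T_i)\Pi_i=d\beta_i(v_i+Q)$ and $cd\le d(1-\mu)/2\le(d-1)/2$. Hence
\begin{equation}
cT_i-[u_i]\le(d-1)\big(v_i+\tfrac12\beta_iQ\big)+[\,|u_i|\,]\le(d-1)E_i.
\end{equation}
Finally, $Q\w=0$ gives $\sum_i\tr Z_i\w=1+c\sum_i\tr T_i\w$. Proposition~\ref{prop:sdp} completes the proof.
\end{proof}

On $n$ copies, the subspace available to an outcome is in general much larger than the tensor product of the single-copy subspaces. The next lemma shows that this extra room does not increase $\Gamma$.

\begin{lemma}\label{lem:mult}
For linearly independent pure states, Eq.~\eqref{eq:closed} holds and $\Gamma(\Omega^{\ox n})\le\Gamma(\Omega)^n$.
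\end{lemma}

\begin{proof}
If $D$ is feasible in Eq.~\eqref{eq:Gamma}, so is $D+\epsilon I$ for $\epsilon>0$. We may therefore take an infimum over $D=\lambda\delta$, with $\lambda>0$ and $\delta$ an incoherent state of full rank.

Let $V$ be the $d\times k$ matrix with columns $\ket{v_i}$, so that $G_\delta=V^\dagger\delta^{-1}V$. Since $\Pi_i\w\Pi_i=q_iv_i$, constraint $i$ says that $\lambda\bra\xi\delta\ket\xi\ge q_i$ for all $\xi\in\ket{v_i}+\ran Q$. These are the vectors with $V^\dagger\xi=e_i$, the $i$th unit vector. One of them is $\xi_*=\delta^{-1}VG_\delta^{-1}e_i$. As $\delta\xi_*$ is orthogonal to $\ran Q$, this vector minimizes $\bra\xi\delta\ket\xi$, and the minimum is $(G_\delta^{-1})_{ii}$. Constraint $i$ is thus $\lambda\ge q_i/(G_\delta^{-1})_{ii}$, which proves Eq.~\eqref{eq:closed}.

For $\Omega^{\ox n}$, insert $\delta^{\ox n}$ in Eq.~\eqref{eq:closed}. By Lemma~\ref{lem:rank}, the matrix becomes $G_\delta^{\ox n}$ and the outcome probabilities are products of the $q_i$. The maximum over words is therefore the $n$th power of the maximum over $i$.
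\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $\log\de=\log\Gamma+\Sm$ and $\Sm(\Omega^{\ox n})=n\Sm(\Omega)$.

(i) Let $E_i,Z_i$ be feasible in Eq.~\eqref{eq:sdp}, and let $D$ be feasible in Eq.~\eqref{eq:Gamma}. Since $0\le Z_i\le dE_i$, the operator $Z_i$ is supported on $\Pi_i$. Hence
\begin{equation}
\sum_i\tr Z_i\w\le\sum_i\tr Z_iD=\sum_i\tr E_iD=\tr D.
\end{equation}
By Proposition~\ref{prop:sdp}, $2^{\CM}\le\Gamma$. Every diagonal $D\ge\w$ is feasible in Eq.~\eqref{eq:Gamma}, so $\Gamma\le\cR(\w)\le d\|\w\|_\infty$.

(ii) Here $\mu\ge\tr P/d\ge1/d$. Apply Lemma~\ref{lem:complete} to an optimizer of Eq.~\eqref{eq:dual}, with $\cX$ the set of all indices.

(iii) Suppose first that $\Omega$ is frozen. For feasible $E_i,Z_i$ we have $PE_iP=v_i$ and $PZ_iP=s_iv_i$ for some $s_i\ge0$. Choose $\ket x\in\ran P$ with $\langle x|v_i\rangle\ne0$. Then $\bra xZ_i\ket x=\bra xE_i\ket x$ forces $s_i=1$. The objective in Eq.~\eqref{eq:sdp} equals $\sum_iq_i=1$, so $\CM(\Omega)=0$. By Lemma~\ref{lem:rank}, tensor powers of a frozen ensemble are frozen.

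Now suppose that $\Omega$ is not frozen. The upper bound follows from part (i) and Lemma~\ref{lem:mult}. For the lower bound, let $\cX_0=\{x:P_{xx}<1\}$. The other basis vectors lie in $\ran P$, so $I_{\cX_0}$ commutes with $P$. Since $\Omega$ is not frozen, some $\ket{v_a}$ is supported on $\cX_0$. Fix $m\ge2$ with $(\max_{x\in\cX_0}P_{xx})^m\le1/4$. For $n\ge m$, put
\begin{equation}
\cX=\cX_0^m\times\{0,\dots,d-1\}^{n-m}.
\end{equation}
Its projector commutes with $P^{\ox n}$, and the diagonal entries of $P^{\ox n}$ on $\cX$ are at most $1/4$. Let $\{T_i\}$ be optimal in Eq.~\eqref{eq:dual} for $\Omega$. Define
\begin{equation}
T_{(a,\dots,a,i_{m+1},\dots,i_n)}=v_a^{\ox m}\ox T_{i_{m+1}}\ox\cdots\ox T_{i_n},
\end{equation}
and $T_{\mathbf i}=0$ for all other words. Each $T_{\mathbf i}$ annihilates $\ket{v_{\mathbf i'}}$ for $\mathbf i'\ne\mathbf i$, so it is supported on $\Pi_{\mathbf i}$. It is also supported on $\cX$, and $\sum_{\mathbf i}\Delta(T_{\mathbf i})\le I$. Lemma~\ref{lem:complete}, applied to $\Omega^{\ox n}$ with $\mu=1/4\ge d^{-n}$, gives
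\begin{equation}
2^{\CM(\Omega^{\ox n})}\ge\tfrac3{16}\,q_a^m\,\Gamma(\Omega)^{n-m}.
\end{equation}
Here $q_a>0$ because $\ket{v_a}\in\ran P$. For $n<m$ the same inequality is trivial, since $\Gamma\ge1$ and $\CM\ge0$. So we may take $\kappa=\log(16/3)+m\log(\Gamma(\Omega)/q_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Let $\cN$ be an MIO that discriminates $\Omega$ optimally. The operator $\cN_j(I)$ is diagonal and dominates $\cN_j(\rho_j)$, so $\cR(\cN_j(\rho_j))\le\tr E_j$. This step adapts the argument of Ref.~\cite{LZYW}. For the wrong outcomes $i\ne j$, we use $\cR(\cN_i(\rho_j))\le d\tr E_i\rho_j$. By subadditivity,
\begin{equation}
\sum_jp_j\cR(\sigma_j)\le\sum_jp_j\tr E_j+d\sum_{i\ne j}p_j\tr E_i\rho_j\le d\,(p_{\max}+1-\Ps).
\end{equation}

For the second statement, let $\{\ket{\phi_j}\}$ be the Fourier basis, so that $\Delta(\phi_j)=I/d$. Assume $p_0=p_{\max}$, and take $\rho_j=\lambda\phi_j+(1-\lambda)\phi_0$ with $\lambda\in[0,1]$. Let $E_j=\phi_j$ for $1\le j<k$, and $E_0=I-\sum_{j\ge1}E_j$. This POVM succeeds with probability $p_0+\lambda(1-p_0)$, which covers $[p_{\max},1]$. It is optimal, because $Y=p_0\phi_0+\lambda\sum_{j\ge1}p_j\phi_j$ is feasible in Eq.~\eqref{eq:Y} and has this trace. Choosing $Z_0=(d-k+1)\phi_0$ and $Z_j=\phi_j$ for $j\ge1$ in Eq.~\eqref{eq:sdp} gives
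\begin{equation}
2^{\CM}\ge1+(d-k)\tr\phi_0\w=1+(d-k)2^{-\mathbf D}\ge(d-k+1)2^{-\mathbf D}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sat}]
Here $\w=P/k$ and $\Pi_j=\psi_j+Q$.

(a) The objective in Eq.~\eqref{eq:sdp} obeys $\frac1k\sum_j\tr Z_jP\le\frac1k\sum_j\tr Z_j=d/k$. Equality holds exactly when each $Z_j$ is supported on $P$, that is, $Z_j=s_j\psi_j$. The diagonal constraint then gives $\Delta(E_j)=s_j\Delta(\psi_j)$ and $s_j=\tr E_j$. Conversely, given such a POVM, $Z_j=(\tr E_j)\psi_j\le d\psi_j\le dE_j$ is feasible and attains $d/k$.

(b) By Theorem~\ref{thm:main}(iii), the equality means $\Gamma=d/k$. The same estimate, applied to Eq.~\eqref{eq:dual}, shows that this value is attained exactly when $T_j=s_j\psi_j$ with $s_j\ge0$ and $\sum_js_j\Delta(\psi_j)=I$. Dividing by $d$ gives the stated condition.
\end{proof}

\section{Duality relations with vanishing error}\label{app:asym}

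Besides standard entropy inequalities~\cite{Wilde}, we use two known results.

\emph{Gentle measurement}~\cite{Winter,Wilde}. If $\omega=\sum_jp_j\rho_j$, $0\le T\le I$ and $\tr T\omega\ge1-\epsilon$, then $\sum_jp_j\|\sqrt T\rho_j\sqrt T-\rho_j\|_1\le2\sqrt\epsilon$.

\emph{Random coding}~\cite{HSW,Wilde}. Draw all letters of $\lceil2^{nR}\rceil$ words independently from $p$. If $R<S(\w)-\bar S$, the expected error probability of the best decoding POVM tends to zero.

Combining two tasks by gentle measurement is a standard idea in trade-off coding~\cite{DS}. Here the combined channel must also be exactly an MIO, which the next lemma ensures.

\begin{lemma}\label{lem:joint}
Let $\{(p_j,\rho_j)\}$ have average $\omega$, and let $\{\Lambda_b\}$ be any POVM. For $a,a'>0$, let $\Pi$ be the spectral projector of $\omega$ for eigenvalues at least $a$, and let $\Theta=\sum_{x:\,\omega_{xx}\le a'}\proj x$. Suppose that $M$ is a positive integer and
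\begin{equation}
\epsilon:=\max\Big\{Ma'/a,\ \tr(I-\Pi)\omega+2\sqrt{\tr(I-\Theta)\omega}\Big\}\le1.
\end{equation}
Then some MIO instrument $\{\cN_b\}$ with $M$-dimensional output satisfies, for every function $f(j,b)\in[0,1]$,
\begin{align}
\sum_{j,b}p_jf(j,b)\tr\Psi_M\cN_b(\rho_j)&\ge\sum_{j,b}p_jf(j,b)\tr\Lambda_b\rho_j-3\sqrt\epsilon,\label{eq:score}\\
\sum_jp_jC_r(\sigma_j)&\ge(1-3\sqrt\epsilon)\log M-1.\label{eq:yield}
\end{align}
\end{lemma}

\begin{proof}
Put $T=\Theta\Pi\Theta$. Since $\Pi\le\omega/a$, we have $\Delta(T)\le(a'/a)I\le(\epsilon/M)I$. Gentle measurement for $\Theta$ gives $\tr T\omega\ge\tr\Pi\omega-\|\Theta\omega\Theta-\omega\|_1\ge1-\epsilon$.

Let $A_b=(1-\epsilon)\sqrt T\Lambda_b\sqrt T$. Then $\sum_b[A_b+(M-1)\Delta(A_b)]\le(1-\epsilon)I+\epsilon I=I$. Choose operators $G_b\ge0$ that complete this sum to $I$, and define
\begin{equation}
\cN_b(\rho)=\tr(A_b\rho)\,\Psi_M+\tr(\Delta(A_b)\rho)\,(I_M-\Psi_M)+\tr(G_b\rho)\,I_M/M.
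\end{equation}
These maps form an instrument. Each $\cN_b(\proj x)$ is a multiple of $I_M$, so the instrument is an MIO.

We have $\tr\Psi_M\cN_b(\rho_j)\ge(1-\epsilon)\tr\Lambda_b\sqrt T\rho_j\sqrt T$ and $0\le\sum_bf(j,b)\Lambda_b\le I$. Gentle measurement for $T$ now gives Eq.~\eqref{eq:score}, with a loss of at most $\epsilon+2\sqrt\epsilon\le3\sqrt\epsilon$.

Taking $f=1$ gives $\sum_jp_j\tr\Psi_M\sigma_j\ge1-3\sqrt\epsilon$. Every incoherent state $\delta$ has $\tr\Psi_M\delta=1/M$. Data processing under the test $\{\Psi_M,I_M-\Psi_M\}$ therefore gives $C_r(\sigma)\ge(\tr\Psi_M\sigma)\log M-1$. This proves Eq.~\eqref{eq:yield}.
\end{proof}

Since $\tr\cN_b(\rho_j)\ge\tr\Psi_M\cN_b(\rho_j)$, Eq.~\eqref{eq:score} also bounds the expected value of $f$ under the instrument. In both applications below $M\le d^n$, so the output fits in $A'$. We write $H=S(\Delta(\w))$.

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
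We must show that $\CM^\infty(\Omega)=C_r(\w)=H-S(\w)$.

\emph{Achievability.} Rate zero is attained by measuring optimally and preparing an incoherent state. For $0<r<C_r(\w)$, let $\gamma=(C_r(\w)-r)/3$. Apply Lemma~\ref{lem:joint} to $\Omega^{\ox n}$, with $\Lambda$ a product of optimal single-copy POVMs, $f$ the fraction of correct labels, and
\begin{equation}
M=\lceil2^{nr}\rceil,\qquad a=2^{-n(S(\w)+\gamma)},\qquad a'=2^{-n(H-\gamma)}.
\end{equation}
Then $Ma'/a\to0$. The law of large numbers gives $\tr\Pi\w^{\ox n}\to1$ and $\tr\Theta\w^{\ox n}\to1$. So $\epsilon\to0$, and the rate $r$ is attained.

\emph{Converse.} Take any admissible sequence of channels. Let $J$ be the word of labels, $B=B_1\dots B_n$ the measured guess, and $X'$ the dephased version of $A'$. Then
\begin{align}
\sum_{\mathbf j}p_{\mathbf j}C_r(\sigma_{\mathbf j})&\le S(X'|JB)-S(A'|JB)\nonumber\\
&\le S(X'|B)-S(A'|B)+I(J{:}A'|B)\le nC_r(\w)+I(J{:}A'|B).
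\end{align}
The first step is convexity of $C_r$, and the second is $S(X'|JB)\le S(X'|B)$. The third holds because $S(X'|B)-S(A'|B)$ is the coherence of $\sum_b\proj b\ox\cN_b(\w^{\ox n})$, the image of $\w^{\ox n}$ under an MIO. It remains to prove $I(J{:}A'|B)=o(n)$.

Purify copy $l$ as $\ket\Phi=\sum_j\sqrt{p_j}\ket j_{\tilde A_l}\ket{\psi_j}$, so that $J$ results from measuring $\tilde A^n$. Given $B=b$, purify the state of $\tilde A^nA'$ by a system $F$. Measuring $J$ leaves $A'F$ in a pure state. Hence, given $B=b$, we have $I(J{:}A')\le I(J{:}A'F)=S(A'F)=S(\tilde A^n)$. Averaging over $b$ and using strong subadditivity,
\begin{equation}
I(J{:}A'|B)\le S(\tilde A^n|B)\le\sum_{l=1}^nS(\tilde A_l|B_l).
\end{equation}

For a $k$-outcome POVM $E$ on one copy, let $g(E)$ be the entropy of $\tilde A$ conditioned on the outcome when $E$ is applied to $\Phi$. The function $g$ is continuous. It is concave, because conditional entropy is concave and the state is linear in $E$. If $E$ is optimal, each $PE_iP$ has rank at most one by Lemma~\ref{lem:rank}. The conditional states of $\tilde A$ are then pure, so $g(E)=0$.

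Let $E^{(l)}$ be the POVM on copy $l$ obtained by feeding $\w$ into all other inputs and reading $B_l$. Put $\bar E_n=\frac1n\sum_lE^{(l)}$. Then
\begin{equation}
\frac1n\sum_lS(\tilde A_l|B_l)=\frac1n\sum_lg(E^{(l)})\le g(\bar E_n).
\end{equation}
The success probability of $\bar E_n$ is the expected fraction of correct labels, which tends to $\Ps(\Omega)$. Every limit point of $(\bar E_n)$ is therefore optimal. By compactness and continuity, $g(\bar E_n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Write $N=N_n$. Let $\varrho_m$ be the product state of word $m$, and let $\omega=\frac1N\sum_m\varrho_m$.

\emph{Converse.} Let $J$ be the index of the word and $B$ the guess. Fano's inequality gives $I(J{:}B)\ge(1-o(1))\log N-1$. The Holevo bound, with subadditivity and concavity of the entropy, gives $I(J{:}B)\le n(S(\w)-\bar S)+o(n)$. This proves the first inequality. The second follows from $C_r(\sigma_m)\le C_r(\varrho_m)$ and additivity of $C_r$.

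For the third, let $\delta=\Delta(\w)^{\ox n}$, whose support contains that of every $\varrho_m$. The instrument maps $\delta$ to an outcome distribution $\pi$ and incoherent conditional states $\delta_b$. It maps $\varrho_m$ to a distribution $\pi_m$ and conditional states $\sigma_{m,b}$. Data processing and convexity of $C_r$ give
\begin{equation}
S(\varrho_m\|\delta)\ge S(\pi_m\|\pi)+\sum_b\pi_m(b)S(\sigma_{m,b}\|\delta_b)\ge S(\pi_m\|\pi)+C_r(\sigma_m).
\end{equation}
Average over $m$. The left side becomes $n(H-\bar S)+o(n)$, because $\sum_jp_jS(\rho_j\|\Delta(\w))=H-\bar S$. The average of $S(\pi_m\|\pi)$ is at least $I(J{:}B)$. Fano's inequality now gives the third bound.

\emph{Achievability.} Put $h=\sum_jp_jS(\Delta(\rho_j))$, so that $\sum_jp_jC_r(\rho_j)=h-\bar S$. The achievable set is closed by a diagonal argument, so we may scale both rates by any factor below one. We may thus assume that $\Rcl=0$ or $\Rcl<S(\w)-\bar S$. Draw $N=\lceil2^{n\Rcl}\rceil$ words with independent letters from $p$. The letter frequencies tend to $p$ in probability, and the expected error of the best decoder $\Lambda$ tends to zero. If $\Rco=0$, it suffices to measure $\Lambda$ and prepare an incoherent state.

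Otherwise, after the scaling, there is $\gamma>0$ with
\begin{equation}
\Rco+5\gamma\le\min\{\Rcl+h,H\}-\Rcl-\bar S.
\end{equation}
In Lemma~\ref{lem:joint}, choose
\begin{equation}
M=\lceil2^{n\Rco}\rceil,\qquad a=2^{-n(\Rcl+\bar S+2\gamma)},\qquad a'=2\cdot2^{-n(\min\{\Rcl+h,H\}-2\gamma)}.
\end{equation}
Then $Ma'/a\le4\cdot2^{-n\gamma}$. We show that $\tr(I-\Pi)\omega$ and $\tr(I-\Theta)\omega$ tend to zero in expectation over the code.

Let $V_m$ be the spectral projector of $\varrho_m$ for eigenvalues at least $2^{-n(\bar S+\gamma)}$. Its rank is at most $2^{n(\bar S+\gamma)}$, and $\mathbb E\tr V_m\varrho_m\to1$ by the law of large numbers. Let $V$ project onto the sum of the ranges of the $V_m$. Since $\omega\le\Pi\omega+aI$,
\begin{equation}
\frac1N\sum_m\tr V_m\varrho_m\le\tr V\omega\le\tr\Pi\omega+a\tr V\le\tr\Pi\omega+2\cdot2^{-n\gamma}.
\end{equation}
Hence $\mathbb E\tr(I-\Pi)\omega\to0$.

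Next, draw $m$ uniformly, and draw a string $x$ from the diagonal of $\varrho_m$. Then $\mathbb E\tr(I-\Theta)\omega=\Pr[\omega_{xx}>a']$, where
\begin{equation}
\omega_{xx}=\frac1N(\varrho_m)_{xx}+\frac1N\sum_{m'\ne m}(\varrho_{m'})_{xx}.
\end{equation}
By the law of large numbers, with probability tending to one, the first term is at most $2^{-n(\Rcl+h-\gamma)}$ and $(\w^{\ox n})_{xx}\le2^{-n(H-\gamma)}$. Given $m$, the other words are independent of $x$. So the conditional mean of the second term, given $m$ and $x$, is at most $(\w^{\ox n})_{xx}$. By Markov's inequality, that term is at most $2^{-n(H-2\gamma)}$ with probability tending to one. Thus $\Pr[\omega_{xx}>a']\to0$.

We can therefore select codes for which the letter frequencies tend to $p$, while $\epsilon$ and the error of $\Lambda$ both tend to zero. Lemma~\ref{lem:joint}, with $f$ the indicator of a correct guess, gives MIO channels with vanishing error and coherence rate at least $\Rco$.
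\end{proof}

\end{document}
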